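# Geometric Convergence of the Mixed Preconditioned Crank–Nicolson Algorithm on Matrix Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed preconditioned Crank–Nicolson (MpCN) algorithm, extended to matrices by Beskos and Kamatani (2022), is designed for heavy-tailed posteriors of parameters such as covariance matrices. Its geometric ergodicity is known for vectors and was left open for matrices. We prove, for an arbitrary target density, that the chain is geometrically ergodic if and only if its acceptance probability is essentially bounded away from zero and the target satisfies a coarse isoperimetric inequality. We verify both conditions for all Wishart, inverse Wishart, matrix $F$ and matrix $t$ densities, and for the resulting posteriors in Gaussian, Student and linear mixed models. For $q\times q$ Wishart and inverse Wishart targets with $r\ge q+2$ degrees of freedom, the optimally tuned spectral gap has exact order $(r-q)/(rq^2)$. A counterexample shows that geodesic log-concavity and power-law decay along every ray do not suffice for matrices.

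## 1. Introduction

Many probabilistic models have a matrix as their unknown, for instance a scatter matrix in robust estimation or the covariance of random effects in a hierarchical model. Bayesian learning in such models requires samples from a posterior that is known only up to normalization. Common priors, such as the inverse Wishart and matrix $t$ distributions, have polynomial tails, and the posterior often inherits them.

For integers $p\ge q\ge1$ let $\mathbb M$ be the set of real $p\times q$ matrices of rank $q$. We write the target distribution as
$$
\Pi(\mathrm dx)=\pi(x)\,\nu(\mathrm dx),\qquad \nu(\mathrm dx):=\det(x^Tx)^{-p/2}\,\mathrm dx .
$$
Every probability measure with a Lebesgue density on $\mathbb R^{p\times q}$ has this form. Covariance matrices are treated through the parametrization $S=x^Tx$.

The random walk Metropolis algorithm and the preconditioned Crank–Nicolson algorithm (Cotter et al., 2013) fail to be geometrically ergodic for an important class of heavy-tailed matrix distributions (Beskos & Kamatani, 2022). For vectors, that is, for $q=1$, Kamatani (2018) addressed heavy tails by randomizing the scale of the Crank–Nicolson proposal. The resulting MpCN algorithm is geometrically ergodic for classes of heavy-tailed and light-tailed targets (Kamatani, 2017). The proof uses that the proposal for $\log\|x\|$ is a random walk on the line.

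Beskos and Kamatani (2022) introduced the matrix version, identified its random walk structure on the cone of positive definite matrices, and observed very good performance on heavy-tailed targets. They carried out part of a drift argument and left geometric ergodicity as an open problem. To our knowledge it has remained open. The difficulty for $q\ge2$ is that some singular values can explode while others collapse, and that the volume of the cone grows exponentially in these directions.

We settle the problem without constructing a drift function. The proposal density satisfies a Harnack inequality, so the conductance method applies at arbitrarily large distances. This gives a necessary and sufficient condition, whose isoperimetric part we verify by contracting the logarithms of the singular values.

Section 2 contains the algorithm and the results, and Section 3 proves the qualitative ones. Section 4 treats standard priors and likelihoods and gives the counterexample. The sharp rate is derived in the supplementary material.

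## 2. Convergence of the MpCN Algorithm

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\preceq$ for the Loewner order. The total variation distance is $\|\Pi_1-\Pi_2\|_{\rm tv}:=\sup_A|\Pi_1(A)-\Pi_2(A)|$. The Wishart distribution with $r>q-1$ degrees of freedom and scale $\Sigma$ is $\mathcal W_q(r,\Sigma)$. The Jacobians and Wishart identities that we use are standard, see Muirhead (1982).

### 2.1. Transition Mechanism

Fix $\rho\in[0,1)$ and put $\delta:=1-\rho$. The state space is $\{\pi>0\}$.

> **Algorithm 1 (MpCN).** Input: current state $x$.
>
> 1. Draw $V$ with $V^{-1}\sim\mathcal W_q(p,(x^Tx)^{-1})$.
> 2. Draw $Z\in\mathbb R^{p\times q}$ with independent standard normal entries.
> 3. Set $y:=\sqrt\rho\,x+\sqrt\delta\,ZV^{1/2}$.
> 4. Return $y$ with probability $\min\{1,\pi(y)/\pi(x)\}$, and otherwise return $x$.

A version with a fixed row covariance $U$ reduces to this one by the substitution $x\mapsto U^{-1/2}x$. Let $Q(x,\cdot)$ be the law of $y$, let $P$ be the transition kernel, and let
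$$
\alpha(x):=\int\min\{1,\pi(y)/\pi(x)\}\,Q(x,\mathrm dy)
$$
be the acceptance probability. We call $P$ *geometrically ergodic* if there is a $\gamma<1$ with $\|P^n(x,\cdot)-\Pi\|_{\rm tv}=O(\gamma^n)$ for $\Pi$-almost every $x$. The spectral gap is
$$
\operatorname{gap}(P):=\inf_{f}\frac{\iint(f(x)-f(y))^2\,\Pi(\mathrm dx)P(x,\mathrm dy)}{2\operatorname{Var}_\Pi(f)},
$$
where $f$ ranges over the non-constant functions in $L^2(\Pi)$.

The image of $\nu$ under $x\mapsto x^Tx$ is a multiple of $\mu(\mathrm dS):=\det(S)^{-(q+1)/2}\mathrm dS$. To sample from a distribution $\widetilde\pi(S)\mu(\mathrm dS)$ of positive definite matrices, one therefore runs the chain $(X_n)$ with $\pi(x)\propto\widetilde\pi(x^Tx)$ and reports $S_n=X_n^TX_n$. In this case $p$ is a tuning parameter. By Lemma 3.2 below, $(S_n)$ is itself a Metropolis chain, and we denote its kernel by $\widetilde P$.

### 2.2. Main Results

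We use the pseudometric
$$
d(x,y):=\sup_{v\in\mathbb R^q\setminus\{0\}}\left|\log\frac{\|xv\|}{\|yv\|}\right| .
$$
Thus $d(x,y)\le R$ means $e^{-2R}x^Tx\preceq y^Ty\preceq e^{2R}x^Tx$. Let $A^R$ be the open set of points at distance less than $R$ from $A$. We call $\Pi$ *expanding* if there are $R,c>0$ such that
$$
\Pi(A^R\setminus A)\ge c\,\Pi(A)\qquad\text{for all Borel sets $A$ with }\Pi(A)\le\tfrac12. \tag{1}
$$
The radius $R$ may be as large as we like.

**Theorem 2.1.** *The kernel $P$ is geometrically ergodic if and only if $\Pi$ is expanding and $\operatorname{ess\,inf}_\Pi\alpha>0$. These conditions do not depend on $\rho$. If they hold and $\inf_x\alpha(x)>0$, then there are $C<\infty$ and $\gamma<1$ with*
$$
\|P^n(x,\cdot)-\Pi\|_{\rm tv}\le C\big(1+\pi(x)^{-1/2}\big)\gamma^n\qquad\text{for all $n$ and all states $x$}. \tag{2}
$$

Next we give a pointwise condition that implies (1). Write the singular value decomposition as $x=O\operatorname{diag}(e^{h_1},\dots,e^{h_q})G^T$ with $h_1\ge\dots\ge h_q$. Define
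$$
|x|:=\max_i|h_i|,\qquad x^s:=O\operatorname{diag}(e^{sh_1},\dots,e^{sh_q})G^T,\qquad w(x):=\pi(x)\prod_{i<j}e^{h_i-h_j}.
$$
The quantity $|x|$ is large when $x$ is large or nearly rank deficient. The product in $w$ accounts for the growth of volume.

**Assumption 2.2.** There are $C_0,\eta,R_0>0$ such that
$$
w(x)\le C_0\,e^{-\eta(1-s)|x|}\,w(x^s)\qquad\text{for all } s\in[\tfrac12,1]\text{ and }|x|\ge R_0 .
$$

**Theorem 2.3.** *Under Assumption 2.2 the target is expanding, so $P$ is geometrically ergodic if and only if $\operatorname{ess\,inf}_\Pi\alpha>0$. The assumption holds for every probability density of the form $\pi(x)=e^{-F(h)}$ with a convex function $F\colon\mathbb R^q\to\mathbb R$.*

In Section 4 we also bound $\alpha$ from below, which gives (2) for the standard matrix distributions and their posteriors. For two of these distributions we can determine the dependence on the dimension.

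**Theorem 2.4.** *Let $q\ge2$, and let the target be a Wishart or inverse Wishart distribution with $r\ge q+2$ degrees of freedom and an arbitrary scale matrix. There are universal constants $c_1,c_2>0$ such that:*

1. *for $p=2q+2$ and $\rho=1-1/(100rq)$ we have $\operatorname{gap}(\widetilde P)\ge c_1\dfrac{r-q}{rq^2}$;*
2. *for all $p\ge q$ and $\rho\in[0,1)$ we have $\operatorname{gap}(\widetilde P)\le c_2\dfrac{r-q}{rq^2}$.*

**Remark 2.5.** The optimal relaxation time is of order $q^2$ for $r\ge2q$. It is of order $q^3$ when $r-q$ stays bounded, which is the heavy-tailed regime of the inverse Wishart distribution. The tuning requires no knowledge of the scale matrix.

## 3. Detailed Analysis

### 3.1. Strategy of Proof

For a $\Pi$-reversible kernel $P$ put $\Phi(A):=\int_AP(x,A^c)\,\Pi(\mathrm dx)$, so that $\Phi(A)=\Phi(A^c)$. We use two published results.

* If $\Phi(A)\ge\kappa\,\Pi(A)$ whenever $\Pi(A)\le1/2$, then $\operatorname{gap}(P)\ge\kappa^2/8$ (Lawler & Sokal, 1988).
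* If $P$ is irreducible and geometrically ergodic, then $\operatorname{gap}(P)>0$ (Roberts & Tweedie, 2001).

The next proposition is a form of the conductance argument of Lovász and Simonovits (1993). It holds for any continuous pseudometric $d$.

**Proposition 3.1.** *Let $P$ be $\Pi$-reversible and let (1) hold with $c\le1$. Suppose that there are $\beta>0$ and a set $\mathbb X$ of full measure such that $\|P(x,\cdot)-P(x',\cdot)\|_{\rm tv}\le1-\beta$ for all $x,x'\in\mathbb X$ with $d(x,x')<R$. Then $\operatorname{gap}(P)\ge\beta^2c^2/512$.*

*Proof.* Let $\Pi(A)\le1/2$ and define
$$
A_1:=\{x\in A\cap\mathbb X: P(x,A^c)<\beta/2\},\qquad A_2:=\{x\in A^c\cap\mathbb X:P(x,A)<\beta/2\}.
$$
Let $A_3$ be the complement of $A_1\cup A_2$. Markov's inequality gives $\Pi(A_3)\le4\Phi(A)/\beta$.

For $x\in A_1$ and $x'\in A_2$ we have $P(x,A)-P(x',A)>1-\beta$, so $d(x,x')\ge R$. Hence $A_1^R\setminus A_1\subseteq A_3$, and (1) gives $c\,\Pi(A_1)\le\Pi(A_3)$. Therefore
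$$
\Pi(A)\le\Pi(A_1)+\Pi(A_3)\le\frac{8\,\Phi(A)}{\beta c},
$$
and the inequality of Lawler and Sokal applies with $\kappa=\beta c/8$. ∎

### 3.2. The Proposal Kernel

Reversibility and the random walk representation in the following lemma are due to Beskos and Kamatani (2022). We include the short proofs. The main tool for us is the Harnack inequality (3).

**Lemma 3.2.**

*(a) We have $Q(x,\mathrm dy)=k(x,y)\nu(\mathrm dy)$ with a symmetric, strictly positive and bounded function $k$. Changing $\rho$ changes $k$ by a factor bounded away from $0$ and $\infty$. For every $R$ there is a $c_R\in(0,1]$ with*
$$
k(x',y)\ge c_R\,k(x,y)\qquad\text{for all $y$, whenever }d(x,x')\le R. \tag{3}
$$

*(b) The kernel $P$ is $\Pi$-reversible and positive semi-definite on $L^2(\Pi)$.*

*(c) For $Y\sim Q(x,\cdot)$ the law of $d(x,Y)$ does not depend on $x$. There is a random matrix $\Xi$, whose law does not depend on $x$, such that $Y^TY$ is distributed as $B\Xi B^T$ for every square matrix $B$ with $BB^T=x^Tx$. This proposal on the cone is $\mu$-reversible. It commutes with inversion and with all congruences $S\mapsto g^TSg$, $g$ invertible. In particular, $\Xi^{-1}$ and $\Xi$ have the same law.*

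*Proof.* (a) Put $S=x^Tx$ and $S'=y^Ty$. The joint Lebesgue density of $(V,y)$ is a constant multiple of
$$
\det(S)^{p/2}\det(V)^{-(2p+q+1)/2}\exp\Big(-\tfrac12\operatorname{tr}V^{-1}\big[S+\delta^{-1}(y-\sqrt\rho x)^T(y-\sqrt\rho x)\big]\Big).
$$
Integrating over $V$ gives
$$
k(x,y)=c_{p,q,\rho}\,\frac{(\det S\det S')^{p/2}}{\det\big(S+S'-\sqrt\rho\,(x^Ty+y^Tx)\big)^{p}} . \tag{4}
$$
Since $\pm(x^Ty+y^Tx)\preceq S+S'$, the function $k$ lies between two positive multiples of
$$
k_0(x,y):=\frac{(\det S\det S')^{p/2}}{\det(S+S')^p}\le1 .
$$
If $d(x,x')\le R$, monotonicity of the determinant gives $k_0(x',y)\ge e^{-3pqR}k_0(x,y)$. This proves (3).

(b) Reversibility follows from the symmetry of $k$. Let $N_V$ be the law of $ZV^{1/2}$, and let $K_V$ be the autoregressive kernel given by steps 2 and 3 for fixed $V$. Then
$$
\nu(\mathrm dx)Q(x,\mathrm dy)\propto\int N_V(\mathrm dx)K_V(x,\mathrm dy)\,\mu(\mathrm dV).
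$$
Each $K_V$ is the square of the $N_V$-reversible autoregressive kernel with coefficient $\rho^{1/4}$. Hence $Q$ is positive semi-definite on $L^2(\nu)$. As in Rudolf and Ullrich (2013), we pass to $P$ through level sets. With $f_t:=f\mathbf 1_{\{\pi>t\}}$,
$$
\langle f,Pf\rangle_\Pi=\int(1-\alpha)f^2\,\mathrm d\Pi+\int_0^\infty\langle f_t,Qf_t\rangle_\nu\,\mathrm dt\ge0 .
$$

(c) The maps $x\mapsto Hxg$, with $H$ orthogonal and $g$ invertible, act transitively on $\mathbb M$. They preserve $\nu$ and $d$, and by (4) they preserve $k$. This gives the first claim. For the second, let $\Xi$ be $Y^TY$ for a starting point $o$ with $o^To=I$, and note that $x=oB^T$ for such an $o$.

The proposal on the cone has a $\mu$-density $\widetilde k(S,S')$, obtained by averaging $k(x,Hy)$ over $H$. It is symmetric and invariant under congruences. By simultaneous diagonalization, the pairs $(S,S')$ and $(S'^{-1},S^{-1})$ are both congruent to $(I,\Lambda)$, where $\Lambda$ is the diagonal matrix of eigenvalues of $S^{-1}S'$. Hence $\widetilde k(S^{-1},S'^{-1})=\widetilde k(S,S')$. Finally, $\mu$ is invariant under congruences and inversion. ∎

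### 3.3. Proof of Theorem 2.1

The independence of $\rho$ follows from Lemma 3.2(a).

*Sufficiency.* Choose $a>0$ such that $\mathbb X:=\{\alpha\ge a\}$ has full measure, and take $R$ from (1). Let
$$
M_x(\mathrm dy):=k(x,y)\min\{1,\pi(y)/\pi(x)\}\,\nu(\mathrm dy)
$$
be the accepted part of $P(x,\cdot)$. It has mass $\alpha(x)$.

Consider $x,x'\in\mathbb X$ with $d(x,x')<R$. As in the coupling argument of Andrieu et al. (2024), label the points so that $\pi(x')\le\pi(x)$. Any proposal is then at least as likely to be accepted from $x'$ as from $x$. Together with (3) this gives $M_{x'}\ge c_RM_x$. Both transition probabilities therefore dominate $c_RM_x$, and
$$
\|P(x,\cdot)-P(x',\cdot)\|_{\rm tv}\le1-c_Ra .
$$
By Proposition 3.1, $\lambda:=1-\operatorname{gap}(P)<1$. By Lemma 3.2(b), $\lambda$ is the norm of $P$ on the functions of mean zero.

The $\Pi$-density of $M_x$ is $k(x,y)/\max\{\pi(x),\pi(y)\}$. It is bounded by $\sup k/\pi(x)$ and has integral at most one. Thus its $L^2(\Pi)$-norm is at most $(\sup k/\pi(x))^{1/2}$. Decomposing according to the first acceptance gives
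$$
P^n(x,A)=(1-\alpha(x))^n\mathbf 1_A(x)+\sum_{j=0}^{n-1}(1-\alpha(x))^j\,M_xP^{n-1-j}(A).
$$
For $x\in\mathbb X$ it follows that
$$
\|P^n(x,\cdot)-\Pi\|_{\rm tv}\le(1-a)^n+\Big(\frac{\sup k}{\pi(x)}\Big)^{1/2}\sum_{j=0}^{n-1}(1-a)^j\lambda^{n-1-j}.
$$
This is (2) on $\mathbb X$, for any $\gamma\in(\max\{1-a,\lambda\},1)$. If $\inf\alpha>0$, we can take $\mathbb X$ to be the whole state space.

*Necessity.* The chain is irreducible because $k>0$. Hence geometric ergodicity gives $g:=\operatorname{gap}(P)>0$. Testing with indicator functions yields
$$
\Phi(A)\ge g\,\Pi(A)/2\qquad\text{whenever }\Pi(A)\le1/2 .
$$
Since $\Phi(A)\le\int_A\alpha\,\mathrm d\Pi$ and $\Pi$ has no atoms, $\alpha\ge g/2$ almost everywhere. This is the familiar necessary condition of Roberts and Tweedie (1996).

By Lemma 3.2(c) there is an $R$ such that, from every state, a proposal at distance at least $R$ has probability at most $g/4$. By invariance of $\Pi$,
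$$
\Phi(A)\le\frac g4\Pi(A)+\int_AP(x,A^R\setminus A)\,\Pi(\mathrm dx)\le\frac g4\Pi(A)+\Pi(A^R\setminus A).
$$
So (1) holds with $c=g/4$. ∎

### 3.4. Proof of Theorem 2.3

With $\sigma_i=e^{h_i}$, the Jacobian of the singular value decomposition is proportional to $\prod_i\sigma_i^{p-q}\prod_{i<j}(\sigma_i^2-\sigma_j^2)$. Hence, on the chamber $\mathcal C:=\{h_1\ge\dots\ge h_q\}$,
$$
\Pi(\mathrm dx)\propto w(x)\prod_{i<j}\big(1-e^{-2(h_i-h_j)}\big)\,\mathrm dh\,\mathrm dO\,\mathrm dG , \tag{5}
$$
where $\mathrm dO$ and $\mathrm dG$ are uniform measures.

*Expansion.* Choose $\ell>0$ with $e^{\eta\ell}\ge2^{q^2+1}C_0$ and put $R_1:=\max\{R_0,2\ell\}$. On $\{|x|>R_1\}$ define
$$
Tx:=x^s,\qquad s:=1-\ell/|x|\in[\tfrac12,1].
$$
Then $d(x,Tx)=\ell$. The map $T$ fixes $O$, $G$ and the direction of $h$, and it lowers $\|h\|_\infty$ by $\ell$. It is therefore injective, with Jacobian $s^{q-1}$ in the coordinates of (5).

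By concavity, $1-e^{-2sz}\ge s(1-e^{-2z})$ for $z\ge0$. By Assumption 2.2, $w(Tx)\ge e^{\eta\ell}w(x)/C_0$. Since $s^{q-1+q(q-1)/2}\ge2^{-q^2}$, a change of variables gives
$$
\Pi(TA)\ge2\,\Pi(A)\qquad\text{for all Borel sets }A\subseteq\{|x|>R_1\}. \tag{6}
$$

Choose $R_2$ with $\Pi(|x|\le R_2)\ge3/4$, and let $R>R_1+R_2$. Let $\Pi(A)\le1/2$. We distinguish two cases.

1. If $A\subseteq\{|x|>R_1\}$, then $TA\subseteq A^R$, and (6) gives $\Pi(A^R\setminus A)\ge\Pi(A)$.
2. Otherwise $A^R\supseteq\{|x|\le R_2\}$, because $d(x,y)\le|x|+|y|$. Then $\Pi(A^R\setminus A)\ge1/4\ge\Pi(A)/2$.

Thus (1) holds with $c=1/2$.

*Convex potentials.* If $\pi=e^{-F(h)}$, then $w=e^{-F_1(h)}$ with the convex function $F_1(h):=F(h)-\sum_{i<j}(h_i-h_j)$. We claim that $F_1(h)\to\infty$ as $h\to\infty$ in $\mathcal C$.

Otherwise some closed convex set $\mathcal C\cap\{F_1\le t\}$ is unbounded. It then contains a half-line, whose direction $v$ belongs to $\mathcal C$. A finite convex function that is bounded above on a half-line is non-increasing in that direction from every point (Rockafellar, 1970, Theorem 8.6). Take a closed ball $\mathcal B$ in the interior of $\mathcal C$. On the tube $\mathcal B+[0,\infty)v$ the function $F_1$ is bounded above, and all $h_i-h_j$ with $i<j$ are bounded away from zero. By (5) the tube has infinite mass, a contradiction.

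Hence there is an $R'$ with $F_1(h)\ge F_1(0)+1$ for all $h\in\mathcal C$ with $\|h\|_\infty=R'$. By convexity, beyond this radius $F_1$ increases along each ray of $\mathcal C$ with slope at least $1/R'$ in $\|h\|_\infty$. Assumption 2.2 follows with $C_0=1$, $\eta=1/R'$ and $R_0=2R'$. ∎

## 4. Illustrative Examples

### 4.1. Standard Priors

We consider posteriors of the form
$$
\pi(x)\propto L(x)\,\pi_0(x),\qquad\pi_0(x)\propto\exp\Big(-\sum_{i=1}^q\varphi(h_i)\Big), \tag{7}
$$
where $\varphi\colon\mathbb R\to\mathbb R$ is convex, the prior $\pi_0$ is $\nu$-integrable, and $L>0$ is a likelihood.

To bound $\alpha$ from below, we exhibit a contracted set $D_x$ that lies in a level set of the density and is proposed with probability bounded away from zero. Natarovskii et al. (2021) use this device, with Euclidean balls, for elliptical slice sampling. Here the large singular values must shrink while the small ones grow.

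For $\ell\ge1$ let $x_\ell$ be obtained from $x$ by replacing each $h_i$ with $\operatorname{sign}(h_i)(|h_i|-\ell)_+$. Put
$$
D_x^\ell:=\{y:d(y,x_\ell)\le1\}.
$$
For $y\in D_x^\ell$ we have $e^{-2}x_\ell^Tx_\ell\preceq y^Ty\preceq e^2x_\ell^Tx_\ell$. The min-max principle then gives $|h_i(y)-h_i(x_\ell)|\le1$. Consequently,
$$
\begin{gathered}
d(x,y)\le\ell+1,\qquad h_i(y)\in\operatorname{conv}\{h_i(x),-1,1\},\\
(y^Ty)^{-1}\preceq(x^Tx)^{-1}+e^2I,\qquad\|y\|\le\sqrt q\max\{e,e^{1-\ell}\|x\|\}.
\end{gathered}\tag{8}
$$

We call $L$ *admissible* if it has the following two properties.

* **(L1)** There is a $C$ with $L(x)\le CL(x^s)$ for all $x$ and all $s\in[\frac12,1]$.
* **(L2)** For every sufficiently large $\ell$ there is a $C_\ell$ with $L(x)\le C_\ell L(y)$ for all $x$ and all $y\in D^\ell_x$.

Functions bounded away from $0$ and $\infty$ are admissible, and so are products of admissible functions.

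**Proposition 4.1.** *If $\pi$ has the form (7) with an admissible $L$, then (2) holds for every $\rho\in[0,1)$.*

*Proof.* The prior satisfies Assumption 2.2 by Theorem 2.3, and (L1) transfers the assumption to $\pi$. So $\Pi$ is expanding.

Write $\varphi$ as the sum of an affine function and a convex function $\varphi_0\ge0$. For $y\in D_x^\ell$, (8) gives $|h_i(y)-h_i(x)|\le\ell+1$ and
$$
\varphi_0(h_i(y))\le\varphi_0(h_i(x))+\varphi_0(1)+\varphi_0(-1).
$$
Thus $\pi_0$ satisfies (L2). For a fixed large $\ell$ there is therefore a $c\in(0,1]$, independent of $x$, with $\pi(y)\ge c\,\pi(x)$ on $D_x^\ell$. Since $d(x,x_\ell)\le\ell$, inequality (3) yields
$$
\alpha(x)\ge c\,Q(x,D^\ell_x)\ge c\,c_\ell\,Q(x_\ell,D^\ell_x).
$$
By Lemma 3.2 the last probability is positive and independent of $x$. Theorem 2.1 now applies. ∎

The following priors have the form required in (7).

| Law of $S=x^Tx$ | Parameters | $\varphi(h)$ |
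|---|---|---|
| Wishart | $r>q-1$ | $-rh+\frac12e^{2h}$ |
| Inverse Wishart | $r>q-1$ | $rh+\frac12e^{-2h}$ |
| Matrix $F$ | $a,b>q-1$ | $-ah+\frac{a+b}2\log(1+e^{2h})$ |

General scale matrices are covered too, since the algorithm commutes with $x\mapsto xg$.

The matrix $t$ distribution with $\kappa>0$ degrees of freedom, location $m$ and positive definite scales $\Sigma,\Omega$ has Lebesgue density proportional to
$$
\det\big(\Omega+(x-m)^T\Sigma^{-1}(x-m)\big)^{-(\kappa+p+q-1)/2}.
$$
The matrix inside the determinant lies between two positive multiples of $I+x^Tx$. Up to an admissible factor, this is the last row of the table with $a=p$ and $b=\kappa+q-1$. Hence MpCN is geometrically ergodic for all four families, for every $p\ge q$ and however heavy the tails are.

### 4.2. Posterior Distributions

**Proposition 4.2.** *With $S=x^Tx$, the following likelihoods are admissible.*

1. *Gaussian data: $L=\det(S)^{-n/2}\exp(-\frac12\sum_{i=1}^nz_i^TS^{-1}z_i)$, where the $z_i$ span $\mathbb R^q$.*
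2. *Student data ($\kappa>0$) and Tyler's model ($\kappa=0$): $L=\det(S)^{-n/2}\prod_{i=1}^n(\kappa+z_i^TS^{-1}z_i)^{-(\kappa+q)/2}$, where $n\ge q$ and any $q$ of the $z_i$ are linearly independent.*
3. *Linear mixed models: $L=\prod_{i=1}^n\mathcal N(z_i;0,\Sigma_i+M_iSM_i^T)$, with fixed positive definite $\Sigma_i$ and arbitrary design matrices $M_i$.*
4. *For $pq\ge2$, any $L=e^{-\Psi}$ with $\Psi\in C^1(\mathbb R^{p\times q})$ such that, for some $c,R_*>0$,*
$$
\langle x,\nabla\Psi(x)\rangle\ge c\|x\|\,\|\nabla\Psi(x)\|\qquad\text{whenever }\|x\|\ge R_* .
$$

*Proof.* Suppose that $L$ is a bounded function of $S$ and that $s\mapsto\log L(S^s)$ is concave. Then
$$
L(S^s)\ge\min\{L(I),L(S)\}\ge L(S)\,L(I)/\sup L ,
$$
which is (L1). We use this observation in the first three cases.

In cases 1 and 2, $\log\det S^s$ is linear in $s$, and $z^TS^{-s}z$ is a non-negative combination of exponentials in $s$. This gives the concavity, an instance of the geodesic convexity studied by Wiesel (2012). In case 1, $L$ is maximal at the sample covariance. In case 2, apply Hadamard's inequality to each of the $n$ cyclic blocks of $q$ consecutive data points and multiply. The result is $\prod_i(z_i^TS^{-1}z_i)^q\ge c'\det(S)^{-n}$ with $c'>0$, so $L$ is bounded.

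In case 3 the exponential factors are bounded away from $0$ and $\infty$ and can be dropped. The remaining factors $\det(\Sigma_i+M_iS^sM_i^T)^{-1/2}$ are bounded. They are log-concave in $s$, because by the Cauchy–Binet formula each determinant is a non-negative combination of exponentials in $s$.

In all three cases (L2) follows from the first and third relations in (8).

In case 4, outside the ball of radius $R_*$ the function $\Psi$ is non-decreasing along every curve $z(t)$ whose velocity is a positive multiple of $z+v$ with $\|v\|\le c\|z\|$. In particular, $\Psi$ is bounded below. It is also bounded above on bounded sets. So it suffices to check (L1) and (L2) when $\|x^s\|$ and $\|y\|$, respectively, exceed a large constant.

For (L1) we then have $h_1>0$, and $(h_1-h_i)e^{sh_i}\le e^{sh_1}/s$ gives
$$
\frac{\mathrm d}{\mathrm ds}x^s=h_1(x^s+v),\qquad\|v\|\le\frac{\sqrt q}{sh_1}\|x^s\| .
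$$
If $\|x^s\|$ is large, then $sh_1\ge\max\{\sqrt q/c,\log R_*\}$, and this persists as $s$ increases. Hence $\Psi(x^s)\le\Psi(x)$.

For (L2) and large $\ell$, (8) lets us assume $R_*\le\|y\|\le e^{-4/c}\|x\|$. The angle between $y$ and $x$ is less than $4$. Hence a logarithmic spiral of the above type leads from $y$ to $x$, and $\Psi(y)\le\Psi(x)$. ∎

All four classes are stable under $x\mapsto xg$. Therefore (2) holds for each prior of Section 4.1, with any scale, combined with any product of these likelihoods.

Case 4 is the curvature condition of Jarner and Hansen (2000) and requires no symmetry. For example, it covers every non-degenerate Gaussian target on $\mathbb R^{p\times q}$ with $pq\ge2$. To see this, take $\varphi(h)=-ph+\varepsilon e^{2h}$ with a small $\varepsilon>0$, and let $\Psi$ be the remaining quadratic function.

### 4.3. A Counterexample and the Role of Expansion

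For $q=1$, Proposition 4.1 shows that concavity of $\log\widetilde\pi$ as a function of $\log S$ suffices for geometric ergodicity. The matrix analogue is concavity along all geodesics $t\mapsto Be^{tH}B^T$, with $H$ symmetric. It does not suffice.

**Proposition 4.3.** *Let $q=2$, write $\Delta=\det S$, and let*
$$
\widetilde\pi(S)\propto\Big[(\Delta+\Delta^{-1})\Big(\frac{(\operatorname{tr}S)^{1/2}}{\Delta^{1/4}}+\frac{S_{11}S_{22}}{\Delta}\Big)\Big]^{-1}.
$$
*This density is $\mu$-integrable and geodesically log-concave. For each $S$, $\widetilde\pi(tS)$ is asymptotic to a multiple of $t^{-2}$ as $t\to\infty$ and to a multiple of $t^2$ as $t\to0$. For all $p\ge2$ and $\rho\in[0,1)$ we have $\inf\alpha>0$, but $P$ is not geometrically ergodic.*

*Proof.* Along geodesics, $\log\Delta$ is affine and $S_{11},S_{22}$ are log-convex. Sums of log-convex functions are log-convex, so $\widetilde\pi$ is log-concave. The second factor in the bracket is scale invariant, which gives the behavior along rays. Moreover, $\log\pi$ is Lipschitz with respect to $d$, so $\inf\alpha>0$ by Lemma 3.2(c).

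We use the coordinates
$$
S=e^{\tau/2}\begin{pmatrix}De^{b}&u\\u&De^{-b}\end{pmatrix},\qquad D:=\sqrt{1+u^2},\qquad(\tau,b,u)\in\mathbb R^3 .
$$
Then $\mu=\mathrm d\tau\,\mathrm db\,\mathrm du$. Under the target, $\tau$ has density proportional to $1/\cosh\tau$ and is independent of $(b,u)$. The density of $(b,u)$ is proportional to
$$
\big((2D\cosh b)^{1/2}+D^2\big)^{-1}\le D^{-5/4}(\cosh b)^{-1/4},
$$
which is integrable.

Let $A_n:=\{b>n\}$. On the region $n<b<n+1$, $|u|\le e^{n/3}$ this density is at least a constant times $e^{-2n/3}$. Hence $\Pi(A_n)\ge c\,e^{-n/3}$.

Now let $d(x,y)<R$. With $S=y^Ty$, write $x^Tx=S^{1/2}ES^{1/2}$, where $e^{-2R}I\preceq E\preceq e^{2R}I$. Let $v_1,v_2$ be the normalized columns of $S^{1/2}$. The matrix $v_1v_1^T-v_2v_2^T$ has eigenvalues $\pm1/D(y)$, so
$$
|b(x)-b(y)|=\frac12\Big|\log\frac{v_1^TEv_1}{v_2^TEv_2}\Big|\le\frac{e^{4R}}{D(y)} .
$$
Therefore $A_n^R\setminus A_n\subseteq\{n-e^{4R}/D\le b\le n\}$, and
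$$
\Pi(A_n^R\setminus A_n)\le C_R\,e^{-n/2}\int_{\mathbb R}D^{-3/2}\,\mathrm du .
$$
For every $R$ the ratio $\Pi(A_n^R\setminus A_n)/\Pi(A_n)$ tends to zero. So $\Pi$ is not expanding, and Theorem 2.1 finishes the proof. ∎

In this example, when the two variances are very unequal the correlation is typically close to $\pm1$. There the proposal hardly changes the ratio of the variances. This obstruction is invisible along rays $t\mapsto tS$.

## 5. Conclusion

We have characterized geometric ergodicity of the MpCN algorithm on matrix spaces by an acceptance condition and a coarse isoperimetric inequality. Both hold for the standard matrix priors and for several common classes of posteriors. For Wishart and inverse Wishart targets with $r\ge q+2$ we also found the optimal spectral gap up to universal constants. For the other targets our bounds are qualitative, and their sharp dependence on the dimension remains to be determined.

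## References

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 34, 2024.

Beskos, A. and Kamatani, K. MCMC algorithms for posteriors on matrix spaces. *J. Comput. Graph. Statist.*, 31, 2022. arXiv:2008.02906.

Cotter, S. L., Roberts, G. O., Stuart, A. M., and White, D. MCMC methods for functions: modifying old algorithms to make them faster. *Statist. Sci.*, 28, 2013.

Gopi, S., Lee, Y. T., Liu, D., Shen, R., and Tian, K. Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler. In *COLT*, 2023.

Jarner, S. F. and Hansen, E. Geometric ergodicity of Metropolis algorithms. *Stochastic Process. Appl.*, 85, 2000.

Kamatani, K. Ergodicity of Markov chain Monte Carlo with reversible proposal. *J. Appl. Probab.*, 54, 2017. arXiv:1602.02889.

Kamatani, K. Efficient strategy for the Markov chain Monte Carlo in high-dimension with heavy-tailed target probability distribution. *Bernoulli*, 24, 2018. arXiv:1412.6231.

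Kannan, R., Lovász, L., and Simonovits, M. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 13, 1995.

Lawler, G. F. and Sokal, A. D. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.*, 309, 1988.

Lovász, L. and Simonovits, M. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 4, 1993.

Muirhead, R. J. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Natarovskii, V., Rudolf, D., and Sprungk, B. Geometric convergence of elliptical slice sampling. In *ICML*, 2021.

Roberts, G. O. and Tweedie, R. L. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika*, 83, 1996.

Roberts, G. O. and Tweedie, R. L. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *J. Appl. Probab.*, 38A, 2001.

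Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Rudolf, D. and Ullrich, M. Positivity of hit-and-run and related algorithms. *Electron. Commun. Probab.*, 18, 2013.

Wiesel, A. Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.*, 60, 2012.

---

# Supplementary Material

We prove Theorem 2.4. By Lemma 3.2(c), inverting the target or applying a congruence to it does not change $\operatorname{gap}(\widetilde P)$. We may therefore assume that the target is $\widetilde\Pi=\mathcal W_q(r,I)$, that is,
$$
\widetilde\pi(S)\propto\det(S)^{r/2}e^{-\operatorname{tr}S/2}.
$$

## A. Lower Bound on the Spectral Gap

We apply Proposition 3.1 on the cone with the distance $d_2(S,S'):=\|\log(S^{-1/2}S'S^{-1/2})\|$. This is the geodesic distance for the length element $\|S^{-1/2}\dot SS^{-1/2}\|$.

### A.1. Expansion at Small Scales

Put $a:=(r-q-1)/2\ge1/2$. The Lebesgue density of $\widetilde\Pi$ is proportional to $\det(S)^ae^{-\operatorname{tr}S/2}$. The next lemma is an instance of isoperimetry relative to a self-concordant function, as studied by Gopi et al. (2023). We give a direct proof.

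**Lemma A.1.** *For every $R>0$, the measure $\widetilde\Pi$ satisfies (1) for $d_2$ with $c=\min\{1/2,R\sqrt a/52\}$.*

*Proof.* Let $A\neq\emptyset$ and $f:=\min\{1,d_2(\cdot,A)/R\}$. We show that $m=\widetilde\Pi$ satisfies
$$
m(f=0)\,m(f=1)\le\frac{13}{R\sqrt a}\,m(0<f<1). \tag{9}
$$

We use the localization theorem of Kannan et al. (1995) in the following form. Let $f_1,f_2\ge0$ be upper semicontinuous and $f_3,f_4\ge0$ lower semicontinuous integrable functions on a Euclidean space. If $\int f_1\int f_2\le\int f_3\int f_4$ holds on every line segment with every log-affine weight, then it holds on the whole space.

We apply this to the Wishart density, extended continuously by zero, multiplied by $\mathbf 1_{\{f=0\}}$, $\mathbf 1_{\{f=1\}}$, $\mathbf 1_{\{0<f<1\}}$ and $13/(R\sqrt a)$. It then suffices to prove (9) for a probability density $m(t)=e^{-u(t)}$ on a segment $S_t=S_0+t\dot S$ in the cone, where $u(t)+a\log\det S_t$ is affine.

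Let $F$ be the distribution function of $m$. Fix $t$, let $b_i$ be the eigenvalues of $S_t^{-1}\dot S$, and put $z_0:=u''(t)^{-1/2}=(a\sum_ib_i^2)^{-1/2}$. For $|z|\le z_0$ we have $|zb_i|\le\sqrt2$. Thus, as long as $t+z$ lies in the segment,
$$
u''(t+z)=a\sum_i\frac{b_i^2}{(1+zb_i)^2}\ge\frac1{6z_0^2}.
$$
Suppose that $u'(t)\ge0$. Then $u(t+z)-u(t)$ is non-negative for $z\ge0$. It is at least $1/12$ at $z=z_0$, and by convexity at least $z/(12z_0)$ for $z\ge z_0$. Hence $1-F(t)\le13z_0m(t)$. If $u'(t)\le0$, the same bound holds for $F(t)$. In both cases
$$
F(t)(1-F(t))\le13\,m(t)/\sqrt{u''(t)} .
$$

Along the segment, $|f'|\le R^{-1}\sqrt{u''/a}$, and $f'=0$ almost everywhere outside $\{0<f<1\}$. Therefore
$$
m(f=0)\,m(f=1)\le\frac12\iint|f(s)-f(t)|\,m(s)m(t)\,\mathrm ds\,\mathrm dt\le\int|f'|\,F(1-F)\,\mathrm dt,
$$
and (9) follows.

Now let $\widetilde\Pi(A)\le1/2$. If $\widetilde\Pi(A^R)\le3/4$, then (9) gives $\widetilde\Pi(A^R\setminus A)\ge R\sqrt a\,\widetilde\Pi(A)/52$. Otherwise $\widetilde\Pi(A^R\setminus A)\ge1/4\ge\widetilde\Pi(A)/2$. ∎

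### A.2. Acceptance Probability

**Lemma A.2.** *For $p=2q+2$ and $\delta=1/(100rq)$ we have $\alpha\ge1/10$ everywhere.*

*Proof.* Let $o^To=I$, and let $W\sim\mathcal W_q(p,I)$ be independent of $Z$. By Algorithm 1,
$$
\Xi-I=\sqrt{\rho\delta}\,\big(o^TZW^{-1/2}+W^{-1/2}Z^To\big)+\delta\,W^{-1/2}(Z^TZ-W)W^{-1/2}. \tag{10}
$$
For $S'=S^{1/2}\Xi S^{1/2}$ and $J:=S-rI$ we have
$$
-2\log\frac{\widetilde\pi(S')}{\widetilde\pi(S)}=r\,\Gamma+\operatorname{tr}J(\Xi-I),\qquad\Gamma:=\operatorname{tr}(\Xi-I)-\log\det\Xi\ge0 .
$$

Since $\mathbb EW^{-1}=I/(q+1)$, equation (10) gives $\mathbb E\,\Xi=(1+\delta)I$. The variable $\log\det\Xi$ is symmetric by Lemma 3.2(c) and is at most $\operatorname{tr}\Xi$. So it is integrable with mean zero. Hence $\mathbb E\Gamma=q\delta$, and $\mathbb P(r\Gamma>1)\le0.01$.

Put $N:=\|(Z^TZ-W)W^{-1/2}\|$. By (10) and the Cauchy–Schwarz inequality,
$$
\operatorname{tr}J(\Xi-I)\le\|JW^{-1/2}\|\,\big(2\sqrt{\rho\delta}\,\zeta+\delta N\big).
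$$
Here $\zeta:=\langle Z,oJW^{-1/2}\rangle/\|JW^{-1/2}\|$ is standard normal. If $J=0$, any standard normal $\zeta$ will do. From $\mathbb E\operatorname{tr}[(Z^TZ)^2]=pq(p+q+1)$ we get
$$
\mathbb EN^2=\frac{pq(p+q+1)}{q+1}-pq=2pq .
$$
Since $p\le2r$, Markov's inequality gives $\mathbb P(\delta N^2>1/2)\le0.08$.

As $\mathbb P(\zeta\le-1/2)>0.3$, the event $\{\zeta\le-1/2,\ \delta N^2\le1/2,\ r\Gamma\le1\}$ has probability at least $0.2$. On this event $\operatorname{tr}J(\Xi-I)\le0$, because $\rho\ge1/2$. Thus $\alpha\ge0.2\,e^{-1/2}>1/10$. ∎

### A.3. Proof of Part 1 of Theorem 2.4

Let $d_2(S,S')<R:=\frac1{10}\sqrt{\delta/p}$. To compare the two proposal distributions we may apply a congruence. So assume $S=I$ and $S'=e^H$ with $\|H\|<R$, and start Algorithm 1 from $o$ and from $oe^{H/2}$. The Kullback–Leibler divergence between the two laws of $(V,y)$ equals
$$
\frac p2\operatorname{tr}(e^H-I-H)+\frac{\rho p}{2\delta}\|e^{H/2}-I\|^2\le\frac p{2\delta}\|H\|^2\le\frac1{200}.
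$$
By Pinsker's inequality the proposals are at total variation distance at most $1/20$.

Return to the original pair, labeled so that $\widetilde\pi(S')\le\widetilde\pi(S)$. Both transition probabilities dominate the minimum of the two proposal measures multiplied by $\min\{1,\widetilde\pi(\cdot)/\widetilde\pi(S)\}$. By Lemma A.2 this measure has mass at least $1/10-1/20$.

Proposition 3.1 and Lemma A.1 therefore apply with $\beta=1/20$ and $c=R\sqrt a/52<1/2$. They bound $\operatorname{gap}(\widetilde P)$ from below by a universal multiple of
$$
R^2a=\frac{r-q-1}{40000\,rq(q+1)} .
$$
Since $r-q-1\ge(r-q)/2$, the claim follows. ∎

## B. Upper Bound on the Spectral Gap

For part 2 of Theorem 2.4 we use the test function
$$
f(S):=-\log(S^{-1})_{qq}-\frac1q\log\det S .
$$

*Variance.* By Bartlett's decomposition, $\det S$ is a product of independent $\chi^2$ variables, one of which is $1/(S^{-1})_{qq}\sim\chi^2_{r-q+1}$. Since $\operatorname{Var}(\log\chi^2_k)\ge2/k$ and $q\ge2$,
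$$
\operatorname{Var}_{\widetilde\Pi}(f)\ge\Big(1-\frac1q\Big)^2\frac2{r-q+1}\ge\frac1{2(r-q+1)} . \tag{11}
$$

*Change of measure.* Write $S=BB^T$, where $B\in\mathbb R^{q\times q}$ has density proportional to $|\det B|^{r-q}e^{-\|B\|^2/2}$. The proposal is $S'=B\Xi B^T$ with $\Xi$ independent of $B$. We condition on $\Xi$, denote its eigenvalues by $e^{t_i}$, and put
$$
\tau:=\|t\|,\qquad M_\pm:=(I+\Xi^{\pm1})/2 .
$$
The probability of accepting $S'$ is at most $(\widetilde\pi(S')/\widetilde\pi(S))^{1/2}$. Weighting the law of $B$ by this factor gives $\theta$ times the law of $BM_+^{-1/2}$, where
$$
\theta=\frac{\det(\Xi)^{r/4}}{\det(M_+)^{r/2}}=\prod_i\cosh(t_i/2)^{-r/2}\le\cosh(\tau/2)^{-r/2}.
$$
The last step uses that $z\mapsto\log\cosh\sqrt z$ is concave and vanishes at zero, and hence is subadditive.

After replacing $B$ by $BM_+^{-1/2}$ we have $S=BM_+^{-1}B^T$ and $S'=BM_-^{-1}B^T$. Let $v$ be the normalized last column of $B^{-1}$, which is uniform on the unit sphere. Then
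$$
f(S')-f(S)=\log(v^Te^{H_+}v)-\log(v^Te^{H_-}v),
$$
where $H_\pm$ is the traceless part of $\log M_\pm$. Since $|\log((1+e^z)/2)|\le|z|$, we have $\|H_\pm\|\le\tau$.

*Size of the increment.* Let $H$ be symmetric and traceless with $\|H\|\le\tau$, and put $Y_\pm:=v^Te^{\pm H}v$. Then $|\log Y_+|\le\tau$. Since $Y_+Y_-\ge1$, we also have
$$
(\log Y_+)^2\le(Y_+-1)^2+(Y_--1)^2 .
$$
For symmetric $J$,
$$
\mathbb E(v^TJv)^2=\frac{(\operatorname{tr}J)^2+2\|J\|^2}{q(q+2)} .
$$
For $J=e^{\pm H}-I$, the exponential series and $\operatorname{tr}H=0$ show that both $|\operatorname{tr}J|$ and $\|J\|$ are at most $e^\tau-1$. Hence
$$
\mathbb E(\log Y_+)^2\le\min\{\tau^2,6(e^\tau-1)^2/q^2\}.
$$
Altogether,
$$
\iint(f(S')-f(S))^2\,\widetilde\Pi(\mathrm dS)\widetilde P(S,\mathrm dS')\le4\sup_{\tau\ge0}\ \cosh(\tau/2)^{-r/2}\min\Big\{\tau^2,\frac{6(e^\tau-1)^2}{q^2}\Big\}. \tag{12}
$$

For $r\ge16$ put $z:=\tanh^2(\tau/2)$. Then $(e^\tau-1)^2\le16z\cosh^4(\tau/2)$, and
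$$
\cosh(\tau/2)^{-r/2}(e^\tau-1)^2\le16z(1-z)^{r/8}\le128/r .
$$
For $4\le r<16$, both $rq^2$ and $\tau^2\cosh(\tau/2)^{-r/2}$ are bounded by universal constants. In either case the right-hand side of (12) is at most $C/(rq^2)$ with a universal $C$. Combining this with (11) and $r-q+1\le2(r-q)$ proves part 2. ∎
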